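# Lower bounds on the time needed to adapt an interaction environment safely

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive interface has to find the configuration that suits its user, and should do no worse than the best fixed configuration in the meantime. Ramamoorthy, Mahmud, Rosman and Kohli model this as choosing action sets for a Markov Decision Process (MDP) with a latent user type. Their algorithm, BEAT, is safe in its initial choice. We bound from below the cost of staying safe throughout. Call a learner *safe* if its cumulative value, averaged over a known prior, never falls below that of the best static action set. We construct tasks without restarts that have $N$ types, two action sets, a nearly uniform prior, and transition probabilities that are multiples of $1/12$. In these tasks BEAT adapts within 121 steps, and a safe learner that converges to the optimum exists. Yet every safe learner must keep the static setting for a number of steps that is a tower of twos of height $N/4-O(1)$. The bound also covers Bayesian incentive-compatible learners. If safety is required after every history, then, already for one fixed Bernoulli bandit with a varying prior, it is undecidable whether adaptation is possible, and the time needed has no computable bound. Both lower bounds concern exact safety.

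## 1 Introduction

Users of one interface differ in skill, and a setting that helps one of them can hinder another. A system can learn what a user needs by trying several settings, but the user bears the cost of each trial. A designer who already has a good default will want an assurance that adaptation does not make matters worse.

Ramamoorthy et al. [1] ask for three properties. *Safety* means doing no worse than the best static setting, *efficiency* means reaching each user's own optimum, and *speed* means reaching it soon. Their algorithm BEAT mixes Bayes optimal choices with random exploration. They state a convergence bound in which the number of informative trials is linear in the number of types. The safety they obtain is that the first Bayes optimal choice is the population optimum. Later exploration may do worse than that setting.

We ask whether this can be improved to safety throughout the interaction, by any algorithm. Two obstacles are immediate. If the default setting reveals nothing about the user, a safe learner may never be able to leave it. If the model contains extremely small numbers, it may have to wait a long time. So the question of interest concerns models that are described by small integers, and in which safety and efficiency are known to be compatible.

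We show that speed can fail badly even then. For tasks that do not restart, the delay forced by exact safety can exceed every fixed iterate of the exponential function in the number of types (Theorem 1). Any computable upper bound on it would yield an algorithm for purely exponential Diophantine equations (Theorem 2). The state of the MDP is responsible: for memoryless tasks with full support and distinguishable types, polynomially many steps suffice (Theorem 3). Finally, the Bayes optimal choice has a stronger safety property, which holds after every history. For learners with this property there is no computable bound, even in memoryless tasks (Theorem 4).

### 1.1 Related work

The closest literature is on incentivized exploration, where each recommendation must be in the user's interest in expectation [2, 3]. This constraint implies our notion of safety. Correlated priors are treated in [4] and episodic MDPs in [5], with guarantees that depend on the prior. Sellke and Slivkins [6] study the time needed to explore independent arms. Sellke [7] gives a $d$-dimensional linear bandit that needs $e^{\Omega(d)}$ rounds. The lower bounds we know in terms of the size of an instance are exponential, and concern tasks that restart every round. Theorem 1 shows that a persistent state makes the delay non-elementary. Our positive results use the idea, due to [2, 3], of paying for exploration with the gains from exploitation.

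Safety relative to a baseline is studied in conservative bandits [8], which allow a fixed fraction of the baseline reward to be lost. Our stronger notion is the ex-post individual rationality of [9], applied to correlated types.

For the purely greedy rule, Banihashem et al. [10] prove Bayesian learning failures. Slivkins, Xu and Zuo [11] give a finite test for whether frequentist greedy succeeds from all warm-up data on a finite model class. Theorem 4 shows that no algorithm can test whether Bayesian greedy adapts from a given prior.

In terms of method, inequalities between sums of exponentials also arise when comparing finitely ambiguous probabilistic automata [12]. We use Baker's bound on linear forms in logarithms [13], a standard tool for arithmetic with powers of two bases [14]. Simulation of counter machines [15] gives undecidability for constrained random walks [16]. Undecidability is also known for learning dynamics in games [17] and for planning under partial observability [18]. In Theorem 4, noise moves a computation back and forth without corrupting it, an idea reminiscent of Bennett's Brownian computers [19].

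## 2 A Model of Safe Adaptation

We use the model of [1]. A *family* consists of finitely many finite MDPs, indexed by types $\tau\in\mathsf{Sk}$, that differ only in their transition functions $T(s'|s,a;\tau)$. The actions are partitioned into action sets $\alpha\in\mathsf{AS}$. The optimal discounted value of type $\tau$ from the start state, using only $\alpha$, is $V^\alpha_\tau$. The type is drawn once from a known prior $W$. At each step $t=1,2,\dots$ the learner offers an action set $\alpha_t$, based on the history $H_t$ of earlier steps and on private randomness.

All families in this paper have one action per set and discount factor $1/2$. In our constructions, $V^{\alpha}_\tau$ is also the expected reward in the state reached by one step of $\alpha$, from any state. Statements about values are therefore statements about the rewards actually received.

We assume that the population optimum $\alpha_*=\arg\max_\alpha\sum_\tau W(\tau)V^\alpha_\tau$ is unique. Let $L(\tau|H)$ be the product of the transition probabilities of type $\tau$ along $H$, and define

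$$D^\alpha_\tau\triangleq V^\alpha_\tau-V^{\alpha_*}_\tau,\qquad G_\alpha(H)\triangleq\sum_\tau W(\tau)L(\tau|H)D^\alpha_\tau .$$

Thus $G_\alpha(H)$ is the unnormalised posterior advantage of $\alpha$ over $\alpha_*$. The *greedy rule* offers a maximiser of $G_\alpha(H_t)$. BEAT, with selection period one, offers a uniformly random action set with probability $\epsilon_t$ and otherwise follows the greedy rule.

A learner is *safe* if

$$\sum_{t\le n}\mathbb E\big[D^{\alpha_t}_\tau\big]\ge0\quad\text{for every }n. \tag{1}$$

This is a weak requirement. Losses for some users may be offset by gains for others, or by earlier gains. Each of the following conditions implies (1).

- A learner is *incentive-compatible* if $\mathbb E[(V^\alpha_\tau-V^{\alpha'}_\tau)I_{[\alpha_t=\alpha]}]\ge0$ for all $t,\alpha,\alpha'$.
- A learner is *pointwise safe* if $G_{\alpha_t}(H_t)\ge0$ almost surely for every $t$. The greedy rule is pointwise safe.

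A learner is *efficient* if the probability that $\alpha_t$ is optimal for $\tau$ tends to one. Its *adaptation time* is the first step at which this probability is at least $9/10$. These probabilities include the draw of the type.

A family is *memoryless* if its transitions do not depend on the current state. Each step is then a fresh episode, and the next state records its outcome.

## 3 The Time Needed to Adapt Safely

We first consider safe learners in general tasks, then in memoryless tasks, and then pointwise safe learners. The constructions are described in Section 4, and all proofs are in Appendix A.

### 3.1 General Tasks

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$.

**Theorem 1.** *There is an absolute constant $c$ such that, for every integer $h\ge c$, some family with $4h+1$ types, $6h+2$ states and two action sets has the following properties. Its transition probabilities are multiples of $1/12$, its rewards and values lie in $\{-1,0,1\}$, and its prior weights are proportional to integers between 55 and 528. Moreover:*

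*(a) BEAT with $\epsilon_t=1/t$ has adaptation time at most 121.*

*(b) Some learner is safe, incentive-compatible and efficient.*

*(c) Every safe learner almost surely offers $\alpha_*$ in each of the first $\mathrm{tow}(h-c)$ steps, although $\alpha_*$ is suboptimal for more than a quarter of the population.*

In this family, one step with the other action set identifies the user. The distinguishability hypothesis of [1, Theorem 1] therefore holds in its strongest form. No type is rare, and every value gap equals one. The delay comes entirely from (1).

We do not prove a matching upper bound. The next result shows what any computable upper bound would involve.

**Theorem 2.** *Consider an equation*

$$\sum_i n_i\prod_j m_{ij}^{\,x_j}=0 \tag{2}$$

*with integer coefficients $n_i$, positive integer bases $m_{ij}$, and unknown integers $x_j\ge0$. From it one can compute a family, with rational data and two action sets, that has a safe and efficient learner if and only if (2) is solvable.*

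*Furthermore, suppose that some computable function of a family's description bounds the least adaptation time of a safe learner whenever a safe and efficient learner exists. Then the solvability of (2) is decidable.*

Equations (2) include $S$-unit equations over the rationals with any number of terms. To our knowledge, no decision procedure for them is known.

### 3.2 Memoryless Tasks

In a memoryless family, a *class* is a maximal set of types that have the same outcome distribution under $\alpha_*$.

**Theorem 3.** *Consider a memoryless family with $K$ action sets in which any two types differ under some action set. Suppose that all transition probabilities and prior weights are positive multiples of $1/\ell$, and all values are multiples of $1/\ell$ in $[0,1]$. A safe and efficient learner exists if and only if either $\alpha_*$ is optimal for every type, or*

$$g(C,\alpha)\triangleq\sum_{\tau\in C}W(\tau)D^\alpha_\tau>0$$

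*for some class $C$ and action set $\alpha$. In that case there is one such learner that, for every $\delta\in(0,1)$, is optimal with probability at least $1-\delta$ at each step after the first $O(\delta^{-3}K\ell^4\log(2K\ell))$.*

So the delay of Theorem 1 cannot occur in these tasks. The default setting can be observed as often as needed, and the learner does not depend on a rare event that has one chance to occur.

### 3.3 Pointwise Safety

Fix a two-counter machine for which it is undecidable whether it halts from the counter values $(x,0)$, given $x$. Such a machine exists [15].

**Theorem 4.** *There are a fixed memoryless family with two states and positive rational transition probabilities, and a computable sequence of rational priors $W_x$ with a common $\alpha_*$, such that the following hold under $W_x$.*

*(a) If the machine executes at least $n$ instructions on input $x$ without halting, then every pointwise safe learner is optimal with probability at most $0.51$ in each of the first $n$ steps.*

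*(b) If the machine halts on input $x$, then the greedy rule, with any tie-breaking, is optimal with probability at least $9/10$ at all sufficiently late steps.*

*Hence it is undecidable, given $x$, whether some pointwise safe learner has finite adaptation time, and whether the greedy rule does. No computable function of $x$ bounds the least such time in the cases where it is finite.*

The family is an ordinary Bernoulli bandit with finitely many hypotheses. Section 3.2 of [1] shows by example that BEAT sometimes needs its random exploration. Theorem 4 shows that no algorithm can recognise the priors for which it does.

## 4 Constructions

### 4.1 A Tutorial That Encodes an Inequality

**Design.** The user begins with a tutorial of $m$ stages, and repeats each stage until she passes it. The states are the stages $1,\dots,m$, a final state $m+1$, and one state $[\tau]$ for each type. The start state is 1. There are two action sets, $\alpha^0$ and $\alpha^1$.

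- Under $\alpha^0$, type $\tau$ stays at stage $j$ with probability $p_{\tau j}$ and otherwise moves to $j+1$. Every state that is not a stage leads to $m+1$.
- Under $\alpha^1$, type $\tau$ moves to $[\tau]$ from every state.

The reward is $d_\tau\in\{-1,1\}$ in state $[\tau]$, and zero elsewhere. Hence $V^{\alpha^0}_\tau=0$ and $V^{\alpha^1}_\tau=d_\tau$.

We choose the types from an expression

$$F(x)=\sum_\tau c_\tau\prod_{j=1}^m r_{\tau j}^{\,x_j},\qquad x\in\mathbb Z_{\ge0}^m,$$

with nonzero rational $c_\tau$ and positive rational $r_{\tau j}$. There is one type for each term. Pick rationals $q_j\in(0,1)$ with $q_jr_{\tau j}<1$ for all $\tau$, and set

$$p_{\tau j}=q_jr_{\tau j},\qquad d_\tau=\operatorname{sign}c_\tau,\qquad W(\tau)=\frac{|c_\tau|}{Z}\prod_j\frac{1-q_j}{1-p_{\tau j}}, \tag{3}$$

where $Z$ normalises the prior. We call this the *tutorial family of $F$*. After a tutorial with $x_j$ repeats of stage $j$, the posterior advantage of $\alpha^1$ over $\alpha^0$ will have the sign of $F(x)$.

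**Parameters.** For Theorem 1 we use $2h$ stages, with repeat counts $x=(a_1,b_1,\dots,a_h,b_h)$. Put $a_0=0$ and $u_i=2^{a_i}3^{-b_i}$, and let

$$F=1-2\Phi,\qquad \Phi=\sum_{i=1}^h\Big[2^{a_{i-1}}\big(u_i+u_i^{-1}-2\big)+2^{a_{i-1}-a_i}\Big]. \tag{4}$$

Take $q_j=1/3$ at the $a$-stages and $q_j=1/4$ at the $b$-stages. Expanding (4) gives one constant term and four terms for each $i$. The table lists their probabilities $p_{\tau j}$. At every stage not shown, $p_{\tau j}=q_j$.

| Term of $F$ | Stage $a_{i-1}$ | Stage $a_i$ | Stage $b_i$ | $55\,Z\,W(\tau)$ |
|---|---|---|---|---|
| $1$ | 1/3 | 1/3 | 1/4 | 55 |
| $4\cdot2^{a_{i-1}}$ | 2/3 | 1/3 | 1/4 | 440 |
| $-2\cdot2^{a_{i-1}}u_i$ | 2/3 | 2/3 | 1/12 | 360 |
| $-2\cdot2^{a_{i-1}}u_i^{-1}$ | 2/3 | 1/6 | 3/4 | 528 |
| $-2\cdot2^{a_{i-1}-a_i}$ | 2/3 | 1/6 | 1/4 | 176 |

For $i=1$ there is no stage $a_0$, and the last four weights are halved. The types with $d_\tau=1$ have total prior weight at least $440/1504>1/4$.

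### 4.2 A Bandit That Runs a Counter Machine

**Design.** The states are 0 (failure) and 1 (success). The reward equals the state, and the start state is 0. Thus $V^\alpha_\tau$ is the success probability of $\alpha$ for type $\tau$.

The machine has labelled instructions of three kinds. An increment raises a counter and jumps. A conditional jumps to one label if a counter is zero, and otherwise decrements it and jumps to another. There is one halt label. We form a directed graph on the labels and some new vertices:

- An increment becomes a path of four edges to its successor.
- A conditional becomes two paths of four edges, the *zero path* and the *decrement path*. They share only their first edge, which ends at a *fork*.
- The halt label has one outgoing edge $e_{\rm halt}$, to a new vertex.

Each instruction uses its own interior vertices. Call the labels even, and let parity alternate along the edges. A run of the machine traces a walk in this graph. There is one action set for each edge, and one further action set, which will be $\alpha_*$.

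Each *auxiliary type* $\sigma$ has a sign $s_\sigma(e)=\pm1$ on every edge $e$. We say that it *rises* on $e$ if the sign is $+1$, and *falls* otherwise.

For every set $S$ of one or two vertices of equal parity there is an auxiliary *control type*. Put $f_S(v)=0$ for $v\in S$, $f_S(v)=-1$ for $v$ of the opposite parity, and $f_S(v)=-2$ otherwise. The sign of $S$ on an edge $(v,v')$ is $f_S(v')-f_S(v)$.

There are three more auxiliary types, $z_1$, $z_2$ and $y$. All three fall on $e_{\rm halt}$. Along the four edges of a path that acts on counter $j$, their signs are as follows.

| Path | $z_j$ | $z_{3-j}$ | $y$ |
|---|---|---|---|
| increment | $-\,-\,-\,+$ | $-\,+\,-\,+$ | $-\,+\,-\,+$ |
| zero | $+\,-\,-\,+$ | $-\,+\,-\,+$ | $+\,+\,-\,-$ |
| decrement | $+\,+\,-\,+$ | $-\,+\,-\,+$ | $+\,-\,-\,+$ |

**Parameters.** Let $M$ be twice the number of auxiliary types. Put $B=M^8$ and $\theta=1/(B^2+1)$, and define $\mu\in(\theta,1-\theta)$ by

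$$\mu-\theta=M^5(1-\theta-\mu). \tag{5}$$

We add two *main types* $\tau_+$ and $\tau_-$, and a *gate type*. The success probabilities and prior weights are:

| Type | $\alpha_*$ | Edge $e\ne e_{\rm halt}$ | $e_{\rm halt}$ | Prior |
|---|---|---|---|---|
| $\tau_+$ | $1/2$ | $1/2$ | $1-\theta$ | 0.49 |
| $\tau_-$ | $1/2$ | $1/2$ | $\theta$ | 0.49 |
| gate | $1-\theta$ | $\theta$ | $\theta$ | 0.01 |
| auxiliary | $\mu$ | $\theta$ if rising, $1-\theta$ if falling | same rule | 0.01 in total |

At a label $v$ with counter values $(x_1,x_2)$, define the weights

$$w_S=B^{f_S(v)},\qquad w_{z_j}=M^{-6-16x_j},\qquad w_y=M^{-12}. \tag{6}$$

The prior $W_x$ divides the auxiliary mass in proportion to (6), evaluated at the initial label with counters $(x,0)$.

## 5 Conclusions

The safe initialisation of BEAT cannot be extended to exact safety throughout the interaction while keeping a useful general guarantee of speed. This holds for every learner, and even when safety and efficiency are compatible. A general guarantee of all three properties needs a further assumption, such as those of Theorem 3, or a tolerance in the definition of safety. We leave open whether a tower is also an upper bound for safe learners in general tasks. By Theorem 2, such a bound would make equations (2) decidable.

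## A Proofs

The proof of Theorem 1 has four parts, each stated as a claim. A safe learner cannot move until some history justifies a change (Claim 1). In a tutorial family, the sign of $F$ determines which histories do so (Claim 2). One such history is enough to pay for all exploration (Claim 3). For the function (4), such histories exist but are extremely long (Claim 4).

**Claim 1.** *Suppose that $G_\alpha(H)<0$ for every $\alpha\ne\alpha_*$ and every possible history $H$ consisting of fewer than $n$ steps of $\alpha_*$. Then every safe learner almost surely offers $\alpha_*$ in the first $n$ steps.*

*Proof.* Otherwise, let $t\le n$ be the first step at which another set has positive probability. Given the history, the learner's choice is independent of the type. Hence

$$\mathbb E[D^{\alpha_t}_\tau]=\sum_H\sum_{\alpha\ne\alpha_*}Pr(\alpha_t=\alpha\mid H_t=H)\,G_\alpha(H)<0,$$

where $H$ ranges over the possible histories of $t-1$ steps of $\alpha_*$. All earlier terms of (1) are zero, so (1) fails at $t$. □

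In a tutorial family, let $X$ be the vector of repeat counts when $\alpha^0$ is offered forever. Let $Q$ be the law under which its coordinates are independent, with $Q(X_j=x)=q_j^x(1-q_j)$. A history of steps of $\alpha^0$ is an event determined by $X$.

**Claim 2.** *For every history $H$ of steps of $\alpha^0$, including the empty one,*

$$\sum_\tau W(\tau)L(\tau|H)\,d_\tau=Z^{-1}\,\mathbb E_Q[F(X)I_H].$$

*Proof.* By (3), for each $x$,

$$W(\tau)\,d_\tau\prod_jp_{\tau j}^{x_j}(1-p_{\tau j})=Z^{-1}c_\tau\prod_jr_{\tau j}^{x_j}\cdot Q(X=x).$$

Sum over $\tau$ and over the $x$ consistent with $H$. The sum converges absolutely, since the absolute values on the left sum to at most one. □

In particular, if $\mathbb E_QF<0$, then $\alpha^0$ is the unique population optimum, and the left side of Claim 2 is $G_{\alpha^1}(H)$.

**Claim 3.** *If $\mathbb E_QF<0$ and $F(x)>0$ for some $x$, then some learner is safe, incentive-compatible and efficient.*

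*Proof.* The event $E=\{X=x\}$ is decided after $n=m+\sum_jx_j$ steps of $\alpha^0$. By Claim 2, $g\triangleq\mathbb E[d_\tau I_E]$ lies in $(0,1]$.

The learner offers $\alpha^0$ for $n$ steps. At step $n+1$ it offers $\alpha^1$ exactly when $E$ has occurred. Any use of $\alpha^1$ reveals the type. At each later step, the learner offers the optimal set if the type has been revealed, and otherwise offers $\alpha^1$ with probability $g$. The type is eventually revealed almost surely, so the learner is efficient.

Let $A_t=\mathbb E[d_\tau I_{[\alpha_t=\alpha^1]}]$. This is zero for $t\le n$ and equals $g$ at $t=n+1$. At later steps the revealed users contribute at least $Pr(E,\ d_\tau=1)\ge g$, and the others at least $-g$. So $A_t\ge0$ for all $t$, which gives safety and the incentive constraint for $\alpha^1$. The constraint for $\alpha^0$ holds because $\mathbb E[-d_\tau I_{[\alpha_t=\alpha^0]}]=A_t-\mathbb E d_\tau>0$. □

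We need one result from number theory, a special case of Baker's theorem [13, Theorem 3.1]. There is an integer $C_0\ge1$ such that

$$|a\ln2-b\ln3|\ge(2a)^{-C_0}\qquad\text{for all integers }a\ge1,\ 0\le b\le a. \tag{7}$$

Set $c=4C_0\lceil\log_2(8C_0)\rceil$.

**Claim 4.** *Let $h\ge c$, and let $F$ be given by (4). Then $F\le1$ everywhere, and $F>0$ somewhere. If $F(x)>-1$, then $a_h\ge\mathrm{tow}(h-c)$.*

*Proof.* Since $u+u^{-1}-2=2\cosh(\ln u)-2\ge(\ln u)^2$, both parts of every summand of $\Phi$ are nonnegative. Hence $F\le1$.

By Dirichlet's approximation theorem and the irrationality of $\ln2/\ln3$, there are pairs $(a,b)$ with $a$ arbitrarily large and $2^a3^{-b}$ arbitrarily close to one. We can therefore choose $(a_i,b_i)$ for $i=1,\dots,h$ in turn so that the $i$th summand is below $1/(2h)$. This gives $F>0$.

Now suppose that $F(x)>-1$, that is, $\Phi<1$. For every $i$ we get

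$$a_i>a_{i-1},\qquad |a_i\ln2-b_i\ln3|<2^{-a_{i-1}/2}\le1.$$

The first inequality gives $a_i\ge i$. The second gives $b_i<(a_i\ln2+1)/\ln3<a_i+1$, so $b_i\le a_i$. Then (7) yields $2a_i>2^{a_{i-1}/(2C_0)}$.

Put $v_i=a_i/(4C_0)$, so that $8C_0v_i>4^{v_{i-1}}$. For $i>c$ we have $v_{i-1}\ge\log_2(8C_0)$, and hence $v_i>2^{v_{i-1}}$. Since $v_c\ge1$, induction gives $a_h\ge v_h\ge\mathrm{tow}(h-c)$. □

*Proof of Theorem 1.* Take the tutorial family of (4). Its numerical properties are listed in Section 4.1.

Let $n=\mathrm{tow}(h-c)$, and let $H$ be a possible history of fewer than $n$ steps of $\alpha^0$. Given $H$, the event $a_h\ge n$ requires at least one more repeat of that stage. Its conditional probability under $Q$ is therefore at most $1/3$. By Claim 4,

$$\mathbb E_Q[F\mid H]\le\tfrac13-\tfrac23<0.$$

The empty history shows that $\alpha_*=\alpha^0$. Claims 1 and 2 now give (c), and Claims 3 and 4 give (b).

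For (a), the probability that BEAT has not tried $\alpha^1$ before step $t$ is at most $\prod_{i<t}(1-\frac1{2i})\le t^{-1/2}$. Once it has done so, it errs only when exploring. Its error probability at step $t$ is thus at most $t^{-1/2}+1/t$, which is below $1/10$ for $t\ge121$. □

*Proof of Theorem 2.* Let $P(x)$ be the left side of (2). Add a stage with repeat count $z$ and $q=1/2$, and use the tutorial family of

$$F(x,z)=1-2P(x)^2-4\cdot2^{-z}+J-J.$$

The last two terms are kept as separate types. Choose the integer $J$ so large that the type of $+J$ has prior weight above $1/4$. Since $\mathbb E_Q2^{-z}=2/3$, we have $\mathbb E_QF<0$, and so $\alpha_*=\alpha^0$.

If $P(x)=0$, then $F(x,3)>0$, and Claim 3 gives a safe and efficient learner. If (2) has no solution, then $P^2\ge1$ and $F\le-1$ everywhere. By Claims 1 and 2, a safe learner then never leaves $\alpha^0$, and is not efficient.

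For the last assertion, evaluate the supposed bound on this family, obtaining $n$. Check whether $G_{\alpha^1}(H)\ge0$ for some possible history $H$ of fewer than $n$ steps of $\alpha^0$. This is a finite computation with rational numbers. If (2) has no solution, there is no such history. If it has one, some safe learner has adaptation time at most $n$. That learner offers $\alpha^1$ with positive probability by step $n$, so such a history exists by Claim 1. □

*Proof of Theorem 3.* If $\alpha_*$ is optimal for every type, the learner can offer it forever. Assume that it is not.

Suppose that all $g(C,\alpha)\le0$. For each $\alpha\ne\alpha_*$ at least one of them is negative, because $\alpha_*$ is the unique population optimum. After any history of steps of $\alpha_*$, the quantity $G_\alpha(H)$ is a combination of the $g(C,\alpha)$ with positive coefficients, and so is negative. By Claim 1, no safe learner is efficient.

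Now suppose that $g(C,\alpha)>0$, so that $g(C,\alpha)\ge\ell^{-2}$. Put $n=\lceil2\ell^2\ln(8K\ell^3)\rceil$. There are at most $\ell$ outcomes. Given $rn$ samples from each of at most $K$ action sets, round the empirical frequencies to multiples of $1/\ell$. By Hoeffding's inequality, this recovers their outcome distributions except with probability at most

$$2K\ell\,e^{-rn/(2\ell^2)}\le(4\ell^2)^{-r}.$$

The learner first offers $\alpha_*$ for $n$ steps. It sets its *current choice* to $\alpha$ if the rounded distribution is that of $C$, and to $\alpha_*$ otherwise. It then runs rounds $r=1,2,\dots$. Round $r$ has $4r\ell^2$ slots of $rnK$ steps each. In one slot, chosen uniformly and independently, it offers every action set $rn$ times. In the other slots it offers its current choice. At the end of the round, the current choice becomes an optimal set for the type estimated from the chosen slot, or $\alpha_*$ if no type matches.

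Values lie in $[0,1]$, and $\mathbb E\max_{\alpha'}D^{\alpha'}_\tau\ge g(C,\alpha)$. So in every round the current choice has expected advantage at least $\ell^{-2}-(4\ell^2)^{-1}\ge(2\ell^2)^{-1}$. A given step of a round lies in the chosen slot with probability at most $(4\ell^2)^{-1}$, independently of the type and the current choice. Its expected advantage is therefore at least $\frac34(2\ell^2)^{-1}-(4\ell^2)^{-1}>0$. Hence the learner is safe.

In round $r\ge2$, the error probability at each step is at most $(4r\ell^2)^{-1}+(4\ell^2)^{-(r-1)}\le1/r$. This round starts after $O(r^3\ell^2nK)$ steps. Taking $r=\lceil1/\delta\rceil$ gives the bound. □

We turn to the family of Section 4.2. Follow the walk traced by the machine, starting from the weights (6). Whenever an edge $e$ is traversed, multiply each $w_\sigma$ by $B^{s_\sigma(e)}$. The table of signs shows that (6) holds at every label reached. Each control type has weight $B^{f_S(v)}$ at every vertex $v$ reached. It also shows the following.

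- At a fork, $w_y=M^{-4}$.
- At a fork whose counter $j$ is zero, $w_{z_j}=M^2$.
- At the vertex just after a fork on the zero path, $w_y=M^4$.
- Apart from the last two cases, every weight is at most one.

Fix a point of the walk, with vertex $v$, weights $w$ and next edge $e$. For $k\ge0$, put $w^k_\sigma=w_\sigma B^{-ks_\sigma(e)}$. For any edge $e'$, define

$$\Gamma_k(e')=\sum_{\sigma\text{ falls on }e'}w^k_\sigma-M^5\sum_{\sigma\text{ rises on }e'}w^k_\sigma .$$

**Claim 5.** *For all $k\ge0$, we have $\Gamma_k(e)>0$, and $\Gamma_k(e')<0$ for every $e'\ne e$.*

*Proof.* There are $M/2$ auxiliary types. Since $\Gamma_k(e)$ increases with $k$, for the first assertion we may take $k=0$.

Suppose that $e$ leaves a fork along the zero path. Each rising type has weight at most $M^4/B=M^{-4}$, so the subtracted term is at most $M^2/2$. The type $z_j$ falls and has weight $M^2$.

For any other $e$, each rising type has weight at most $M^2/B=M^{-6}$, so the subtracted term is at most $1/2$. The control type $\{v\}$ falls and has weight one. In both cases $\Gamma_0(e)>0$.

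Now let $e'=(u,u')\ne e$. We find a type $\sigma$ that falls on $e$, rises on $e'$, and satisfies $w_\sigma\ge M^{-4}\max w$.

- If $u\ne v$ has the parity of $v$, take the control type $\{v\}$.
- If $u$ has the opposite parity, take the control type $\{v,u'\}$.
- If $u=v$, then $v$ is a fork, say for counter $j$. If that counter is zero, take $z_j$, which has the largest weight. Otherwise take $y$, which has weight $M^{-4}$ while $\max w=1$.

Since $\sigma$ falls on $e$, we also have $w^k_\sigma\ge M^{-4}\max w^k$ for every $k\ge0$. Therefore $\Gamma_k(e')\le(M/2-M)\max w^k<0$. □

*Proof of Theorem 4.* Under the prior, the main types together contribute zero to the advantage of each edge over $\alpha_*$. The gate contributes $-0.01(1-2\theta)$, and the auxiliary types at most $0.01(1-\theta-\mu)$. The total is negative, so $\alpha_*$ is the unique population optimum.

*Part (a).* Consider a pointwise safe learner that has not yet offered $e_{\rm halt}$. We show by induction that the main types have equal posterior weights, and that the auxiliary posterior weights are proportional to $w^k$, for some point of the machine's walk and some $k\ge0$. This holds initially.

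When it holds, (5) shows that $G_{e'}(H)$ is a positive multiple of $\Gamma_k(e')$, plus a negative contribution from the gate. By Claim 5, the learner must offer $\alpha_*$ or the next edge $e$.

Offering $\alpha_*$ multiplies all auxiliary weights by a common factor. For $e$, note that $1-\theta=B^2\theta$. Up to a common factor, a failure multiplies the weight of $\sigma$ by $B^{s_\sigma(e)}$, and a success multiplies it by $B^{-s_\sigma(e)}$. So a success increases $k$ by one, and a failure decreases it by one if $k>0$. A failure at $k=0$ produces the weights at the next point of the walk, again with $k=0$. Only $e_{\rm halt}$ distinguishes the main types. This completes the induction.

Each step advances the walk by at most one edge, and $e_{\rm halt}$ cannot be offered before the walk reaches the halt label. It is the only optimal set for $\tau_+$, which has prior weight $0.49$. This proves (a).

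*Part (b).* Suppose that the machine halts, and run the greedy rule. Given the type, we may draw the outcomes in advance as three independent sequences: one for $\alpha_*$, one for $e_{\rm halt}$, and one shared by the other edges. For a main type, the first and third are fair coin tosses.

Let the type be $\tau_+$. While $\alpha_*$ is offered, the log-likelihood ratio of the gate to any auxiliary type has drift

$$\tfrac12\ln\frac{\theta(1-\theta)}{\mu(1-\mu)}<0.$$

If $\alpha_*$ were offered forever from some point of the walk, the gate's weight would become negligible relative to the auxiliary weights. Claim 5 would then give $G_e>0$, a contradiction. So, almost surely, the next edge is always offered again. A simple symmetric random walk reaches $-1$ almost surely, so every edge before the halt label is eventually traversed.

The outcomes of $e_{\rm halt}$ succeed with probability $1-\theta$. With probability $1-B^{-2}$, their failures never outnumber their successes. Call this event $E$. On $E$, the auxiliary weights remain proportional to $w^k$ with $k\ge0$. The main types contribute a nonnegative amount to the advantage of $e_{\rm halt}$, and zero to that of every other edge. So the other edges keep a negative advantage, and the preceding argument shows that $e_{\rm halt}$ is offered infinitely often.

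Now let the true type be either main type, and suppose that $e_{\rm halt}$ is offered infinitely often. Consider a type with a different success probability on $e_{\rm halt}$. Its likelihood ratio to the true type is a product of two factors. The factor from $e_{\rm halt}$ tends to zero by the strong law. The factor from the remaining steps is a nonnegative martingale, and so is almost surely bounded. The ratio therefore tends to zero.

Every type with success probability $1-\theta$ on $e_{\rm halt}$ strictly prefers it to $\alpha_*$, and every other type strictly prefers $\alpha_*$ to it. Under $\tau_+$, on $E$, the advantage of $e_{\rm halt}$ is thus eventually positive, and it is offered from then on. Under $\tau_-$, offering it infinitely often would make its advantage eventually negative, which is impossible for the greedy rule. So it is offered only finitely often, and all other sets are optimal for $\tau_-$.

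The greedy rule is therefore optimal from some step onward with probability at least $0.49(2-B^{-2})>0.9$. This proves (b).

By (a) and (b), the adaptation times in the theorem are finite exactly when the machine halts, and they are then at least the number of instructions executed. A decision procedure or a computable bound would solve the machine's halting problem. □

### A.1 Discussion of Exact Safety

Theorem 1 uses (1) with no tolerance, as in the usual definition of incentive compatibility. Suppose that a total deficit of $\xi\in(0,1/2]$ is allowed. In the same family, the learner can try $\alpha^1$ on a random fraction $\xi$ of the users at the first step. Once a random fraction $f$ has been identified, these users yield an advantage of at least $f/4$ per step, which pays for testing a further fraction $f/4$. Everyone is then identified in $O(\log(1/\xi))$ steps. Theorem 1 shows how large the adaptation time becomes at $\xi=0$, where it is still finite.

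Theorem 4 also depends on exactness. The two main types are exactly balanced, so the remaining types decide which action sets are safe, however small their posterior weight becomes. We make no claim about learners that may accept a small posterior disadvantage.
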